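# An Exact-Threshold Characterization of Convex Separable Distribution Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distribution testing problems have a null hypothesis given by convex separable inequalities and an alternative on which a convex separable functional exceeds a threshold. Tolerant identity testing in total variation, Hellinger, Kullback–Leibler and χ² divergence has this form. We characterize the sample complexity of every such problem on a finite domain, at error probability $1/3$, when the coordinate functions are finite and continuous. The thresholds are not perturbed, and the comparison constants depend only on the number of null inequalities.

The characterization is a relative-entropy program over scalar laws. It is convex once an interval for each label, two real parameters and a normalization case are fixed. For piecewise-linear inputs and a fixed number of inequalities, the program can be evaluated in pseudopolynomial time, up to a prescribed precision in the thresholds. A polynomial-time constant-factor approximation at the exact thresholds would imply P = NP, already for tolerant testing in an $f$-divergence.

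The proof passes in both directions between priors on the simplex and scalar laws. Pilot samples confine each coordinate to a suitable interval. A dependent rounding theorem then turns scalar laws that satisfy the constraints on average into random vectors that satisfy them exactly with high probability.

## 1 Introduction

How many samples does a given testing problem need? For identity testing in total variation, Valiant and Valiant [VV17] answered this up to a change of radius. Canonne [Can24] pointed out that such a change can alter the answer by an unbounded factor. Zheng [Zhe26] removed it by means of a convex program in the moments of one scalar variable per label. Zhang [Zha26] treats every confidence level and surveys other recent solutions.

These results concern one distance and a null consisting of one point. Applications usually allow some deviation from the model [KMWB25], and they measure deviation in many ways [DKW18]. For tolerant testing in total variation, Canonne, Jain, Kamath and Li [CJKL22] give reference-dependent bounds with logarithmic gaps and rescaled radii. They propose the other standard divergences as a direction for further work. Second moments no longer describe these problems, because both hypotheses can carry priors that agree in many moments.

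We give an exact-threshold characterization for the whole class

$$
H_0:\ \sum_i f_{ji}(p_i)\le a_j\quad(1\le j\le d),\qquad H_1:\ \sum_i g_i(p_i)>b, \tag{1}
$$

where $p$ is a probability vector on $k$ labels and all coordinate functions are finite, continuous and convex on $[0,\infty)$. The error probability is $1/3$, and the constants depend only on $d$. No smoothness, symmetry, Lipschitz bound or gap between the thresholds is assumed.

The class contains tolerant identity testing against a reference of full support in every $f$-divergence with finite continuous $f$. It allows different divergences in the two hypotheses. It also contains $\ell_r$ distances, tests of high against low entropy, and nulls given by intervals for the masses or by a fixed number of moment conditions. For identity testing in total variation, the descriptions in [Zhe26, Zha26] remain more explicit than ours.

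**A boundary instance.** Add to $\mathrm{TV}(p,q)$ the reference mass of the labels on which $p$ almost vanishes, and test whether the sum is at most $1/2$ or close to $1$. This problem is extremely hard when some set has reference mass exactly $1/2$, and much easier otherwise. Section 8 turns this example into an NP-hardness proof. Unless P = NP, no polynomial-time solvable convex program can therefore characterize (1).

**The scalar description.** Each label carries a joint law of a null mass, a count and an alternative mass. Its cost measures how far the count is from being Poisson given either mass. The constraints in (1) are imposed in expectation. One further rule limits how much a single coordinate may vary: either its range is within sampling error, or its effect on the alternative functional is no larger than an effect that sampling noise produces on many coordinates.

**From scalar laws to tests and lower bounds.** The upper bound extracts such laws from least favorable priors. The lower bound must realize both hypotheses on the same sample, although independent draws meet the constraints only on average. We separate the fluctuations into two kinds. Those that the sample does not reveal can be biased to create slack. Those that it does reveal are shared by the two hypotheses and can be removed by conditioning. This leaves boundedly many exceptional coordinates, whose loss is recovered by moves hidden in the sampling noise.

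**Relation to optimization-based testing.** Goldenshluger, Juditsky and Nemirovski [GJN15] solve testing between convex parameter sets by convex programming. Ingster and Suslina [IS03] use extremal problems over product priors in Gaussian models. Dang, McKelvie, Valiant and Wang [DMVW23] optimize Chernoff bounds for identity testing and prove tightness in a subdivision limit. Our cost is a relative-entropy form of such an exponent, and the count plays the role of the intermediate law in [Zha26]. Valiant and Valiant [VV11] and Polyanskiy and Wu [PW19] prove duality theorems for estimating separable functionals, with a constant-factor loss in accuracy.

The division into a large-atom case and a diffuse case follows [Zhe26]. Localization by sample splitting is standard in functional estimation [WY16, JHW18]. The main additions here are the interval rule, the rounding theorem, and the exact repair of a composite null.

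**Organization.** Section 2 states the results, and Section 3 records properties of the cost. Section 4 proves the upper bound. Section 5 proves the rounding theorem, Section 6 creates slack, and Section 7 completes the lower bound. Section 8 treats computation. Appendix A contains two estimates.

## 2 Statistical conventions and the characterization

Assume that both hypotheses in (1) are nonempty. Let $N^*\in[1,\infty]$ be the least number of independent samples with which some randomized test errs with probability at most $1/3$ at every point of $H_0$ and of $H_1$.

### 2.1 Couplings

Write $P_w$ for the law of independent Poisson counts with mean vector $w$. For a discrete nonnegative random vector $W$ and a count vector $X$, put

$$
\mathcal I(X\mid W)=\mathbb E\log\frac{\mathbb P(X\mid W)}{P_W(X)}.
$$

This quantity is convex in the joint law. A *coupling* is a law of $(U,X,V)$. Its *cost at rate $t$* is $\mathcal I(X\mid tU)+\mathcal I(X\mid tV)$.

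### 2.2 Witnesses

Fix an integer $K$. A *witness at size $n$* consists of numbers $\beta\in\mathbb R$ and $\sigma\ge0$, closed intervals $I_i\subset[0,1]$, and scalar couplings $(U_i,X_i,V_i)$ in which $U_i$ and $V_i$ take finitely many values in $I_i$.

Put $h_i(w)=g_i(w)-\beta w$. For $v>0$, let $h_i'(v)$ be the subgradient of least absolute value. With $\hat v\sim\mathrm{Poi}(nv)/n$, define

$$
r_i(v)=\mathbb P\big(|h_i(w)-h_i(v)|\ge\sigma\text{ for some }w\text{ between }v\text{ and }\hat v\big).
$$

A witness must satisfy four conditions.

**(W1) Means.** We have $\sum_i\mathbb EU_i=\sum_i\mathbb EV_i=1$, $\ \sum_i\mathbb Ef_{ji}(U_i)\le a_j$ for all $j$, and $\sum_i\mathbb Eg_i(V_i)>b$.

**(W2) Intervals.** For each $i$, either $I_i=[s,t]$ is *short*, meaning $\sqrt t-\sqrt s\le2/\sqrt n$, or $\max_{I_i}h_i-\min_{I_i}h_i\le16\sigma$.

**(W3) Noise level.** Either $\sigma=0$ or $\sum_i\mathbb Er_i(V_i)\ge K$.

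**(W4) Normalization.** One of the following holds.

- *Large atom:* some $V_{i_0}$ is a constant $t\ge K^{-2}/2$, and $h_{i_0}'(t)=0$.
- *Diffuse:* every $V_i\le K^{-2}$, and both $\sum_i\mathbb E[V_i\mathbf 1\{h_i'(V_i)\ge0\}]$ and $\sum_i\mathbb E[V_i\mathbf 1\{h_i'(V_i)\le0\}]$ are at least $1/2$.

Define

$$
F_n=\inf_{\text{witnesses}}\ \sum_i\big[\mathcal I(X_i\mid2nU_i)+\mathcal I(X_i\mid2nV_i)\big],\qquad
R=\sup\big(\{1\}\cup\{n\ge1:F_n\le1\}\big).
$$

The program is convex once the intervals, $\beta$, $\sigma$ and the choice in (W4) are fixed. Given these, the labels interact only through $d+O(1)$ sums.

**Theorem 2.1 (Exact-threshold sample complexity).** *For every $d$ there are an integer $K$ and positive constants $c,C$ such that every problem (1), with nonempty hypotheses and finite continuous convex coordinate functions, satisfies*

$$
cR\le N^*\le CR.
$$

*The three constants do not depend on $k$, the functions or the thresholds. In particular, $N^*$ is infinite exactly when $R$ is.*

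Let $N^*_\eta$ be the sample complexity with thresholds $a_j+\eta$ and $b-\eta$.

**Theorem 2.2 (Computation).** *Fix $d$, and consider rational thresholds and rational piecewise-linear convex functions.*

*(a) Suppose all slopes have absolute value at most $\Lambda\ge1$. Given $n\ge1$ and $0<\eta\le1$, an algorithm correctly reports either $N^*\le Cn$ or $N^*_\eta\ge cn$. Its running time is polynomial in the input length, $n$ and $\Lambda/\eta$.*

*(b) Approximating $N^*$ within any constant factor is NP-hard, even for tolerant identity testing in an $f$-divergence, given in the input, that lies between $\mathrm{TV}$ and $2\,\mathrm{TV}$.*

The test behind Theorem 2.1 comes from a minimax argument. We do not claim that it can be implemented efficiently.

## 3 Poisson coupling comparisons

Constants $c,C$ depend only on $d$, while $c_K,C_K$ may also depend on $K$. Put

$$
\operatorname{dist}(u,v)=|\sqrt u-\sqrt v|,\qquad \psi(y)=\min\{|y|,|y|^2\},\qquad \tau(y)=\min\{1,|y|^2\}.
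$$

We will use

$$
t|s|\le t^2+\psi(s)\qquad(0\le t\le1). \tag{2}
$$

Let $\mathbb P^0$ be the *reference law*, under which $W$ keeps its marginal and $X\sim P_W$. Abbreviate $\mathcal I=\mathcal I(X\mid W)$, and let $\ell=\log[\mathbb P(X\mid W)/P_W(X)]$. The Gibbs variational inequality states that

$$
\mathbb E\phi\le\mathcal I+\mathbb E\log\mathbb E^0[e^\phi\mid W]. \tag{3}
$$

It also holds conditionally on each value of $W$. For $0\le\phi\le1$ and any event $E$, (3) and data processing give

$$
\mathbb E\phi\le\mathcal I+2\mathbb E^0\phi,\qquad \mathbb E^0\phi\le2(\mathcal I+\mathbb E\phi),\qquad
\mathbb P(E)\log\frac1{\mathbb P^0(E)}\le\mathcal I+\log2. \tag{4}
$$

**Lemma 3.1.**

*(a) We have $\mathcal I\ge\sum_i\mathcal I(X_i\mid W_i)$. Splitting the counts uniformly at random into $m$ parts gives each part cost at most $\mathcal I/m$ at rate $1/m$. For a split in any proportions, conditioning on some parts leaves the others with average cost at most $\mathcal I$.*

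*(b) We have $\mathbb E\psi(\ell)\le3\mathcal I$, $\ \mathbb E\ell_-^2\le2\mathcal I$ and $\mathbb E|\ell|\le\mathcal I+2$. For $0\le\theta\le1$,*

$$
\sum_i\mathbb E\psi\big(\theta(X_i-W_i)\big)\le3\Big(\mathcal I+\theta^2\sum_i\mathbb EW_i\Big).
$$

*(c) If $W'$ is a function of $W$, then, with $0/0=0$,*

$$
\mathcal I(X\mid W')\le2\mathcal I+\sum_i\mathbb E\frac{(W_i'-W_i)^2}{W_i'}.
$$

*The same holds when $W$ and $W'$ are functions of a variable $Z$ and $\mathcal I$ is computed with $\mathbb P(X\mid Z)$.*

*(d) After the joint law is multiplied by a density $\gamma\in[1/2,3/2]$, the cost is at most $4\mathcal I+2\mathbb E(\gamma-1)^2$.*

*Proof.* Part (a) follows from the chain rule and convexity, since the reference law is a product over both coordinates and parts.

For (b), use $\mathbb Ee^{-\ell}\le1$ and compare $\psi(\ell)$ and $\ell_-^2$ with $e^{-\ell}-1+\ell$. The displayed bound follows from (3), from $\psi\le3\log\cosh$, and from $\mathbb E^0[\cosh(\theta(X_i-W_i))\mid W]\le e^{\theta^2W_i}$.

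For (c), replacing $P_W$ by $P_{W'}$ adds $\sum_i\mathbb E[X_i\log(W_i/W_i')+W_i'-W_i]$. Apply (3) to the first term. Forgetting everything but $W'$ can only lower the result.

For (d), the new cost is at most $\mathbb E\gamma\ell+\mathbb E\gamma\log\gamma$. Now apply (2) and (b). □

For constants $u,v$, the count $X\sim\mathrm{Poi}(\sqrt{uv})$ gives a coupling of cost $\operatorname{dist}(u,v)^2$ at rate one.

From Section 4.2 through Section 7 we use *count units*. Masses are multiplied by $n$, and the arguments of $f_{ji},g_i,h_i,r_i$ are rescaled accordingly. Probability vectors then have total mass $n$, and $h_i(w)=g_i(w)-\beta w/n$.

## 4 Upper bounds from pilot samples

**Proposition 4.1.** *If $n\ge1$ and $N^*>C_Kn$, then $F_n\le1$.*

Taking $n=2R$ gives the upper bound in Theorem 2.1.

### 4.1 Fixing a large atom

Put $\epsilon=K^{-2}$. The *restricted alternatives* are

$$
H_1^\circ=\{p\in H_1:\max_ip_i\le\epsilon\},\qquad H_1^{i,t}=\{p\in H_1:p_i=t\}\quad(t\ge\epsilon/2).
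$$

**Lemma 4.2.** *If each restricted alternative can be tested against $H_0$ with $N\ge1$ samples, then $N^*\le C_KN$.*

*Proof.* Amplify these tests to error $\epsilon/100$, using $N'\le C_KN$ samples each. Draw $\lceil5/\epsilon\rceil$ labels from $p$. For each drawn label $i$, estimate $p_i$ by its frequency $\hat t$ in $m$ fresh samples, where $m$ is a large multiple of $N'$ depending on $K$. Let $[t_-,t_+]$ be the set of Bernoulli parameters within squared Hellinger distance $100/m$ of $\hat t$. On fresh samples, run the test for $H_1^\circ$ and the tests for those $H_1^{i,t_\pm}$ with $t_\pm\ge\epsilon/2$. Reject if any of them rejects. A union bound controls the null error.

Suppose $p\in H_1$ has a coordinate $p_i>\epsilon$. This label is drawn with probability at least $1-e^{-5}$. The expected squared Hellinger error of $\hat t$ is at most $1/m$, so $p_i\in[t_-,t_+]$ with probability at least $0.99$.

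Let $p^t$ have mass $t$ at $i$ and be proportional to $p$ elsewhere. By convexity in $t$, one of $p^{t_-}$ and $p^{t_+}$ lies in $H_1$. If $p_i=1$, use $t_+=1$ and $p$ itself. This vector is within squared Hellinger distance $400/m$ of $p$. For large $m$, its $i$th mass is at least $\epsilon/2$, and its test rejects $p$ with probability at least $0.9$. □

### 4.2 Intervals from pilot samples

A *pilot* for $v$ is a vector $x$ with $Lx\sim P_{Lv}$, where $L$ is a large constant depending on $K$. For vectors $w,w'$ and $\xi\in\mathbb R^2$, define

$$
N_{s,t}(w,w')(\xi)=\max_{i:\ \operatorname{dist}(w_i,w_i')\ge t}\ \operatorname{osc}\big\{\xi_1g_i(z)+\xi_2z/n:\ \operatorname{dist}(z,w_i)\le s\operatorname{dist}(w_i,w_i')\big\}.
$$

Here osc is the maximum minus the minimum, and an empty maximum is zero. This is a seminorm in $\xi$. We need all directions $\xi$ because $\beta$ will be chosen after the pilots.

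**Lemma 4.3.** *There are absolute constants $m,m'$ with the following property for all large $L$. From $2m+1$ independent pilots one can form a vector $x$ and a seminorm $N$ such that, for every $v$, with probability at least $0.9$:*

*(i) $N_{1,1}(x,v)\le4N$;*

*(ii) for every $\xi$, a fresh pilot $x'$ satisfies $N_{5,1/4}(v,x')(\xi)\ge N(\xi)/2$ with probability at least $1/(2m')$.*

*Proof.* Among finitely many seminorms on $\mathbb R^2$, there are two whose sum dominates each of the others. To see this, write them as support functions of symmetric compact sets. Choose two vectors of maximal absolute determinant in the union, or a longest vector if the union lies on a line. Every vector of the union is a combination of the chosen ones with coefficients in $[-1,1]$. Hence exchangeable random seminorms $N^0,\dots,N^m$ satisfy

$$
\mathbb P\Big(N^0\not\le2\max_{l\ge1}N^l\Big)\le\frac2{m+1}. \tag{5}
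$$

Take independent pilots $x^l,y^l$ for $0\le l\le m$, and put

$$
N^l=N_{2,1/2}(x^l,y^l),\qquad N=\max_{l\ge1}N^l,\qquad x=x^0.
$$

The pilot $y^0$ is used only in the analysis.

Given $x$, two coordinates determine $N_{1,1}(x,v)$ within a factor of two. With probability at least $1-4e^{-L/4}$, both satisfy $\operatorname{dist}(y_i^0,v_i)\le1/2$. On those coordinates $\operatorname{dist}(x_i,y_i^0)\ge\operatorname{dist}(x_i,v_i)/2$, so $N_{1,1}(x,v)\le2N^0$. Together with (5), this gives (i).

The triangle inequality gives

$$
N^l\le\max\{N_{5,1/4}(v,x^l),\,N_{5,1/4}(v,y^l)\}.
$$

Draw $m'$ further pilots $x'$. By (5), $N$ is at most twice the maximum of their seminorms $N_{5,1/4}(v,x')$, except with probability $4m/m'$. Outside a set of original pilots of probability $8m/m'$, this domination has conditional probability at least $1/2$. A union bound over the $m'$ pilots then gives (ii). Choose $m$, then $m'$ and $L$, so that the three failure probabilities sum to at most $0.1$. □

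The next estimate, proved in Appendix A.1, transfers (ii) to the noise in (W3).

**Lemma 4.4.** *Let $z\ge1/4$, let $x'$ be a scalar pilot for $v$, and let $\hat v\sim\mathrm{Poi}(v)$. If $\operatorname{dist}(w,v)\le5z$, then*

$$
\mathbb P\big(\operatorname{dist}(x',v)\ge z\big)\le\delta_L\,\mathbb P(w\text{ lies between }v\text{ and }\hat v),
$$

*where $\delta_L\to0$ as $L\to\infty$, uniformly in $v,w,z$.*

### 4.3 Passing to marginals

We now prove Proposition 4.1. By Lemma 4.2, some restricted alternative cannot be tested with $N$ samples, where $N$ is a large multiple of $n$. Every test using a Poisson sample of mean $N/12$ then has worst-case errors summing to at least $1/4$.

The minimax theorem [Sio58] gives finitely supported priors on $H_0$ and on this alternative whose sample laws overlap in mass at least $1/5$. Draw $X$ from the normalized overlap, and draw $U,V$ from the two posteriors. This coupling has cost at most $2\log5$. By Lemma 3.1(a), we obtain a coupling of cost at most $10^{-3}$ at rate $(2m+1)L+6$.

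Split its sample into $2m+1$ pilots and a remainder of rate six. By Pinsker's inequality, with probability at least $0.7$ the conclusions of Lemma 4.3 hold for both $U$ and $V$. Conditioning on the pilots does not increase the average cost of the remainder. Conditioning also on the indicator of this event adds at most $2\log2$. We can therefore fix pilot values for which, given the event, the remainder has cost at most three.

Keep one third of the remainder and take coordinate marginals. Their costs at rate two sum to at most one, and they satisfy (W1).

For $H_1^{i,t}$, let $\beta/n$ be a subgradient of $g_i$ at the fixed mass. For $H_1^\circ$, let $\beta/n$ be a median of the right derivatives of the $g_i$ at $V_i$, with each outcome weighted by its mass $V_i$. This gives (W4). Put $\sigma=N(1,-\beta)/4$.

Let $I_i$ be the smallest dist-ball about $x_i$ containing the supports of $U_i$ and $V_i$, intersected with $[0,n]$. If its radius is below one, it is short. Otherwise (i) bounds the oscillation of $h_i$ on it by $16\sigma$. This gives (W2).

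Finally, suppose $\sigma>0$ and fix $v$ in the support of $V$. Let $z_i\ge1/4$ be least such that $h_i$ oscillates by at least $2\sigma$ on the ball of radius $5z_i$ about $v_i$, and omit coordinates with no such $z_i$. By (ii),

$$
\sum_i\mathbb P\big(\operatorname{dist}(x_i',v_i)\ge z_i\big)\ge\frac1{2m'}.
$$

Each of these balls contains a point $w$ with $|h_i(w)-h_i(v_i)|\ge\sigma$. Lemma 4.4 gives $\sum_ir_i(v_i)\ge1/(2m'\delta_L)$, which is at least $K$ for large $L$. Averaging over $v$ proves (W3). □

## 5 Rounding independent couplings

Suppose a statistic of the null mass nearly agrees with a statistic of the alternative mass. We show that their sums can then be held near their means, however large their variances are. In this section costs are at rate one, and constants depend only on the dimension $D$.

**Proposition 5.1.** *Let $\pi_i$ be scalar couplings with finitely supported $U_i,V_i$. Let $A_i=A_i(U_i)$ and $B_i=B_i(V_i)$ take values in $\mathbb R^D$, and let $e_i=e_i(U_i,V_i)\ge0$. Suppose $M\ge1$ and*

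$$
\sum_i\big[\operatorname{cost}(\pi_i)+\mathbb E\tau(A_i-B_i)+\mathbb Ee_i\big]\le M.
$$

*Then there are a set $J$ of at most $CM$ labels, laws $\nu_i$ of $(U_i,V_i)$ for $i\in J$, and a joint coupling $\tilde\nu$ of the other coordinates with cost at most $CM$. The values of $U_i$ and $V_i$ stay in their original supports, and*

$$
\mathbb E_{\tilde\nu}\Big|\sum_{i\notin J}A_i+\sum_{i\in J}\mathbb E_{\nu_i}A_i-\sum_i\mathbb E_{\pi_i}A_i\Big|\le C\sqrt M. \tag{6}
$$

*The same bound holds for $B$. Also, $\sum_{i\notin J}\mathbb E_{\tilde\nu}e_i+\sum_{i\in J}\mathbb E_{\nu_i}e_i\le CM$.*

The proof cuts each coupling into bounded pieces, selects one piece for almost every label, and then reweights the product of the selected pieces.

### 5.1 Bounded pieces

Let $\varphi(x)=\prod_l\cos(\pi x_l/2)$ on $[-1,1]^D$, and let $\varphi=0$ elsewhere. Then $\sum_{z\in\mathbb Z^D}\varphi(x-z)^2=1$. Fix a label, and put $a_z=\varphi(A-z)$ and $b_z=\varphi(B-z)$.

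The *regular pieces* are the normalizations of the nonzero measures $a_zb_z\pi$. The remaining measure has density

$$
\omega=1-\sum_za_zb_z=\tfrac12\sum_z(a_z-b_z)^2\le C\tau(A-B).
$$

Decompose its $(U,V)$-marginal into point masses, which we call *exceptional pieces*. In a regular piece, $A$ and $B$ lie in one cube of side two, so $|A-B|^2\le4D\,\tau(A-B)$.

Write $\operatorname{Ent}(b)=\mathbb Eb\log b-\mathbb Eb\log\mathbb Eb$. By Jensen's inequality, the weighted sum of $\mathcal I(X\mid U)$ over the regular pieces is at most

$$
\mathbb E[(1-\omega)\ell]+\sum_z\mathbb E\big[a_z\operatorname{Ent}(b_z\mid U)\big].
$$

The first term is at most $\mathcal I(X\mid U)+\mathbb E\omega+\mathbb E\ell_-^2$. For every constant $a>0$,

$$
a\operatorname{Ent}(b)\le a\,\mathbb E[b\log(b/a)-b+a]\le\mathbb E(b-a)^2.
$$

Since $a_z$ is a function of $U$, the second term is at most $2\mathbb E\omega$. The same estimates apply to $V$.

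Give a regular piece the charge $\operatorname{cost}+\mathbb E|A-B|^2+\mathbb Ee$, and give an exceptional piece the charge $1+e$. The average charges, summed over all labels, are at most $CM$.

### 5.2 Selecting pieces

The Shapley–Folkman lemma [Sta69] states that a point of $\sum_i\operatorname{conv}S_i\subset\mathbb R^s$ has a representation in which all but $s$ summands lie in their sets $S_i$. Apply it to the vectors $(\mathbb EA,\mathbb EB,\text{charge})$ of the pieces.

All three totals are preserved, and all but $2D+1$ labels receive a single piece. Let $J$ contain the labels that receive a mixture or an exceptional piece, and let $\nu_i$ be the law that label $i$ receives. Then $|J|\le CM$. Let $\nu$ be the product of the regular pieces outside $J$.

### 5.3 Conditioning the sum

Let $S$ and $S'$ be the sums of the $A_i$ and of the $B_i$ outside $J$, centered under $\nu$. Define

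$$
d\tilde\nu=\frac{e^{-|S|}}{\mathbb E_\nu e^{-|S|}}\,d\nu.
$$

Let $\Sigma=\sum_i\Sigma_i$ be the covariance of $S$, and put $\delta=\det(\Sigma+I)^{-1/2}$. For independent centered summands bounded by $2\sqrt D$, Appendix A.2 proves

$$
\sup_x\nu(|S-x|\le1)\le C\delta,\qquad\nu(|S|\le C)\ge c\delta. \tag{7}
$$

It follows that $\mathbb E_\nu e^{-|S|}\ge c\delta$ and $\mathbb E_{\tilde\nu}|S|\le C$.

The numbers $\operatorname{tr}[(\Sigma+16DI)^{-1}\Sigma_i]$ are at most $1/4$ and sum to at most $D$. Partition the labels into at most $4D+1$ groups, each with total at most $1/2$. For each group $G$,

$$
\sum_{i\notin G}\Sigma_i+16DI\succeq\tfrac12(\Sigma+16DI).
$$

Apply the first bound in (7) to the sum outside $G$. It shows that the marginal of $\tilde\nu$ on $G$ has density at most $C$ with respect to $\nu$.

Splitting sums by group now gives the bound on the $e_i$. It also gives $\mathbb E_{\tilde\nu}|S-S'|\le C\sqrt M$, and hence (6) for both statistics. By Lemma 3.1(b), the log-likelihood ratios $\ell_U,\ell_V$ of $\nu$ have $\tilde\nu$-expectation at most $CM$.

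The reweighting depends only on $U$, so the new value of $\mathcal I(X\mid U)$ is $\mathbb E_{\tilde\nu}\ell_U$. By data processing, the new value of $\mathcal I(X\mid V)$ is at most

$$
\mathbb E_{\tilde\nu}\ell_V+\mathbb E_{\tilde\nu}\big[-|S|-\log\mathbb E_\nu(e^{-|S|}\mid V)\big].
$$

Since $S'$ is a function of $V$, Jensen's inequality bounds the bracket by $|S-S'|+\mathbb E_\nu(|S-S'|\mid V)$. Splitting by group once more bounds its expectation by $C\sqrt M$. This proves Proposition 5.1. □

## 6 Creating slack at the exact thresholds

Fix a witness of cost at most two. We will choose $M$ large in terms of $d$, and then $K$ large in terms of $M$. The constants $c,C$ depend on neither.

Mix each coupling with a very small weight of the law that has the same $(U_i,V_i)$ and has $X_i=0$. The total cost stays below three. Split the counts into two halves. Let $\pi_i$ have the $(U_i,X_i)$- and $(V_i,X_i)$-marginals of one half, with $U_i$ and $V_i$ conditionally independent given $X_i$. Its total cost at rate one is at most three. Expectations below refer to these laws.

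Let $\tilde U_i,\tilde V_i$ be independent copies of $U_i,V_i$ given $X_i$. Call statistics $s_i$ *predictable* if some functions $m_i$ satisfy

$$
\sum_i\mathbb E\tau\big(s_i-m_i(X_i)\big)\le CM.
$$

It suffices to prove this bound with a conditionally independent copy of $s_i$ in place of $m_i(X_i)$.

### 6.1 Repairs for the null

The null may have empty interior, and total mass is an equality constraint. We therefore construct several inexpensive moves whose effects surround the target.

Put $Y_i(u)=(u,f_{1i}(u),\dots,f_{di}(u))$. Let $\mathcal L$ be the span of all differences $Y_i(u)-Y_i(u')$ between support points of the same $U_i$, and let $D_0=\dim\mathcal L$. If $D_0=0$, then $U$ is a fixed null vector and needs no repair.

**Lemma 6.1.** *There are Euclidean coordinates on $\mathcal L$, densities $\gamma_i^0(U_i,X_i)\in[1/2,3/2]$ of conditional mean one given $X_i$, and maps $T_{il},Y_{il}$ for $l=\pm1,\dots,\pm D_0$, with the following properties.*

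*(i) The first component of $Y_{il}(u)$ is $T_{il}(u)\ge0$. The others are at least $f_{ji}(T_{il}(u))$. Also, $Y_{il}(u)-Y_i(u)\in\mathcal L$.*

*(ii) With $\mathbf e_{\pm l}$ the signed basis vectors, $\ \sum_i\mathbb E[\gamma_i^0Y_{il}(U_i)]=\sum_i\mathbb EY_i(U_i)+cM\mathbf e_l$.*

*(iii) The statistics $Y_{il}(U_i)$ are predictable, and*

$$
\sum_i\mathbb E(\gamma_i^0-1)^2+\sum_{i,l}\mathbb E\frac{(T_{il}(U_i)-U_i)^2}{T_{il}(U_i)}\le CM.
$$

*Proof.* Put $y=Y_i(\tilde U_i)-Y_i(U_i)$ and $\iota=\mathbf 1\{|\tilde U_i-X_i|\le|U_i-X_i|\}$. Write $\int\phi\,d\Pi=\sum_i\mathbb E[\iota\phi]$. Every support point occurs together with $X_i=0$, so the values of $y$ under $\Pi$ span $\mathcal L$.

The linear forms $\xi$ on $\mathcal L$ with $\int\psi(\xi\cdot y)\,d\Pi\le M$ therefore form a compact neighborhood of zero. Choose a basis of maximal absolute determinant from this set, and use it as coordinates on $\mathcal L$. Every form in the set has coefficients in $[-1,1]$. Consequently

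$$
\int\psi(y)\,d\Pi\le CM,\qquad\int\psi(\xi\cdot y)\,d\Pi\ge cM\quad(|\xi|=1). \tag{8}
$$

Put $t_0=\min\{1,|y|\}/16$. The convex set $\{\int sy\,d\Pi:|s|\le t_0\}$ has support function $\int t_0|\xi\cdot y|\,d\Pi$, which is at least $cM$ on unit vectors. After decreasing $c$, we obtain functions $t_l\in[0,2t_0]$ with

$$
\int(t_l-t_0)y\,d\Pi=cM\mathbf e_l.
$$

Whenever $|U_i-X_i|\le|\tilde U_i-X_i|$, replace $U_i$ by $\tilde U_i$ with probability $t_0$. This defines $\gamma_i^0$, and $|\gamma_i^0-1|\le\mathbb E[t_0\mid U_i,X_i]$. By symmetry and (8), $\sum_i\mathbb E(\gamma_i^0-1)^2\le CM$. The replacement changes $\sum_i\mathbb EY_i$ by $-\int t_0y\,d\Pi$.

Put $\bar\gamma_i(u)=\mathbb E[\gamma_i^0\mid U_i=u]$, and define

$$
T_{il}(u)=u+\frac{\mathbb E[\iota t_l(\tilde U_i-u)\mid U_i=u]}{\bar\gamma_i(u)},\qquad
Y_{il}(u)=Y_i(u)+\frac{\mathbb E[\iota t_ly\mid U_i=u]}{\bar\gamma_i(u)}.
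$$

The point $T_{il}(u)$ is a convex combination of support points, with weight at least $1/2$ on $u$. Jensen's inequality gives (i), and taking expectations gives (ii). By (8), the $Y_i$ are predictable and $\sum_i\mathbb E|Y_{il}-Y_i|\le CM$. Hence the $Y_{il}$ are predictable.

It remains to bound the moves. Fix $u$, put $\Delta=|T_{il}(u)-u|$, and let $w(u)$ be the sum of $\mathbb E[\iota t_0^2\mid U_i=u]$ and the conditional cost of $X_i$ given $U_i=u$. When $\iota=1$, we have $|\tilde U_i-u|\le2|X_i-u|$. Thus (2) and Lemma 3.1(b) give

$$
\theta\Delta\le C\big(w(u)+\theta^2u\big)\qquad(0\le\theta\le1).
$$

Taking $\theta$ to be a small multiple of $\Delta/(u+\Delta)$ gives $\Delta^2/(u+\Delta)\le Cw(u)$. Finally, $T_{il}(u)\ge(u+\Delta)/3$, and the expectations of $w$ sum to at most $CM$. □

### 6.2 A margin for the alternative

Put $\Delta_i=h_i(\tilde V_i)-h_i(V_i)$. Suppose some $\lambda>0$ has $\sum_i\mathbb E\tau(\lambda\Delta_i)=M$. Replace $V_i$ by $\tilde V_i$ with probability $\frac12\min\{1,\lambda(\Delta_i)_+\}$. By symmetry, this raises $\lambda\sum_i\mathbb Eh_i(V_i)$ by at least $M/4$.

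If there is no such $\lambda$, the sum is below $M$ for every $\lambda$. In that case make no replacement and take $\lambda$ very large, using the strict inequality in (W1).

In both cases the statistics $\lambda h_i(V_i)$ are predictable. We obtain densities $\gamma_i^1(V_i,X_i)\in[1/2,3/2]$, of conditional mean one given $X_i$, with

$$
\sum_i\mathbb E(\gamma_i^1-1)^2\le M,\qquad\sum_i\mathbb E[\gamma_i^1h_i(V_i)]\ge b-\beta+\frac M{4\lambda}. \tag{9}
$$

We must also retain (W3) and (W4). Suppose $\sigma>0$. Convexity gives $r_i\le r_i^++r_i^-$, where

$$
r_i^+(v)=\mathbb P\big(h_i(\hat v)\ge h_i(v)+\sigma\big),\qquad r_i^-(v)=\mathbb P\big(h_i'(v)(v-\hat v)\ge\sigma\big).
$$

Both vanish at $v=0$. In the large-atom case, redefine both to be zero at the label $i_0$. For one of the two signs, $\sum_i\mathbb Er_i^\pm(V_i)\ge K/3$. Fix that sign, and choose $\theta\le1/2$ so that $\rho_i=\theta r_i^\pm$ satisfies $\sum_i\mathbb E\rho_i(V_i)=K/6$. If $\sigma=0$, put $\rho_i=0$.

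The *auxiliary statistics* are

$$
\frac{V_i}{\sqrt n},\qquad\frac{\rho_i(V_i)}{\sqrt K},\qquad\frac{KV_i}n\mathbf 1\{h_i'(V_i)\ge0\},\qquad\frac{KV_i}n\mathbf 1\{h_i'(V_i)\le0\},
$$

where the last two are used only in the diffuse case. Predict the first by $X_i/\sqrt n$ and the others by zero. The summed $\psi$-errors are at most $C$, by Lemma 3.1(b) for the first and by second moments for the others. These statistics are therefore predictable. By (2), the densities $\gamma_i^1$ change each of their summed means by at most $CM$.

### 6.3 Predicting one side from the other

Suppose $s_i(U_i)$ is predicted by $m_i(X_i)$. The two halves $X_i^1,X_i^2$ of the original count have the same joint law with $U_i$. Hence

$$
\sum_i\mathbb E\tau\big(m_i(X_i^1)-m_i(X_i^2)\big)\le CM.
$$

By (4), this bound persists when the halves are drawn independently from $\mathrm{Poi}(V_i)$. For each $v$, fix a best value $x_v$ of the second half, and put $\hat s_i(v)=m_i(x_v)$. Applying (4) in the other direction gives

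$$
\sum_i\mathbb E\tau\big(s_i(U_i)-\hat s_i(V_i)\big)\le CM. \tag{10}
$$

The same argument applies with $U$ and $V$ exchanged.

## 7 From a witness to the sample lower bound

We show that the witness forces $N^*\ge c_Kn$. Since $N^*\ge1$, we may assume that $n$ is large in terms of $K$.

### 7.1 Rounding and the exact null

Multiply $\pi_i$ by $\gamma_i^0\gamma_i^1$. By Lemma 3.1(d), the total cost is at most $CM$. The density is bounded, so the preceding $O(M)$ estimates remain valid.

Let $A_i(U_i)$ list the statistics $Y_{il}$, each in the coordinates of its affine space, followed by the predictors of $\lambda h_i$ and of the auxiliary statistics. Let $B_i(V_i)$ list the predictors of the $Y_{il}$, followed by $\lambda h_i$ and the auxiliary statistics. The dimension is $O(d^2)$. Put

$$
e_i=\sum_l\frac{(T_{il}(U_i)-U_i)^2}{T_{il}(U_i)}+\psi\Big(\frac{U_i-V_i}{\sqrt n}\Big).
$$

By (10) and Lemmas 3.1(b) and 6.1, Proposition 5.1 applies with $CM$ in place of $M$.

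For $i\in J$, fix the null mass at $u_i=\mathbb E_{\nu_i}U_i$. Choose the alternative mass $v_i$ as follows.

- At $i_0$, keep its constant value.
- At any other label with a short interval, take a maximizer of $h_i$ on $I_i$.
- At the remaining labels, take $v_i=u_i$.

By (W2) and the bound on the $e_i$,

$$
h_i(v_i)\ge\mathbb E_{\nu_i}h_i(V_i)-16\sigma,\qquad\sum_{i\in J}|v_i-\mathbb E_{\nu_i}V_i|\le CM\sqrt n.
$$

Give these labels independent counts with laws $\mathrm{Poi}(\sqrt{u_iv_i})$. A short interval costs at most four. The label $i_0$ costs at most $C_K$, because $|u_{i_0}-v_{i_0}|\le CM\sqrt n$ and $v_{i_0}\ge n/(2K^2)$. We now have a coupling of whole vectors with cost at most $C_K$. Its part outside $J$ has cost at most $CM$.

For $i\in J$, interpret $T_{il}$ and $Y_{il}$ as their $\nu_i$-expectations. Lemma 6.1(i) remains true by convexity. By (6) and Markov's inequality, for large $M$ the following holds with probability at least $0.99$. For every $l$, the sum $\sum_iY_{il}$ is within $cM/(2\sqrt{D_0})$ of its target in Lemma 6.1(ii).

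On this event, the original mean $\sum_i\mathbb EY_i(U_i)$ lies in the convex hull of these sums. Choose corresponding weights $\alpha_l(U)$, and set

$$
U_i^*=\sum_l\alpha_l(U)\,T_{il}.
$$

This vector has mass exactly $n$ and satisfies every null inequality. Outside the event, put $U^*=U$. By Lemma 3.1(c) and joint convexity of $(t-u)^2/t$, the null cost remains at most $C_K$.

For the alternative, use (6) and (9). Once $K$ is a sufficiently large multiple of $M^2$, the following hold together with probability at least $0.99$:

$$
\sum_ih_i(V_i)>b-\beta-CM\sigma,\qquad\Big|\sum_iV_i-n\Big|\le CM\sqrt n, \tag{11}
$$

$$
K/7\le\sum_{i\notin J}\rho_i(V_i)\le K/5\qquad\text{if }\sigma>0, \tag{12}
$$

$$
\sum_{i\notin J}V_i\mathbf 1\{\pm h_i'(V_i)\ge0\}\ge n/4\qquad\text{for both signs, in the diffuse case.} \tag{13}
$$

This event depends only on $V$. We modify $V$ only when it occurs.

### 7.2 Recovering the loss

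We construct a vector $V'$ that recovers the term $CM\sigma$ in (11). If $\sigma=0$, take $V'=V$. Otherwise the construction depends on the sign chosen in Section 6.2. Labels in $J$ are left unchanged.

*The negative sign.* For $v=V_i$, let $E$ be the event defining $r_i^-(v)$, and set

$$
V_i'=v-\theta\,\mathbb E[(\hat v-v)\mathbf 1_E].
$$

Since $\mathbb E(\hat v-v)_+=\mathbb E(v-\hat v)_+\le v$, we have $|V_i'-v|\le v/2$. Cauchy–Schwarz gives $(V_i'-v)^2\le\rho_i(v)v$. By (12), the move keeps the cost at most $C_K$ and changes the mass by at most $\sqrt{Kn}$. Moreover,

$$
\sum_ih_i'(V_i)(V_i'-V_i)\ge\sigma\sum_{i\notin J}\rho_i(V_i)\ge K\sigma/7.
$$

*The positive sign.* Select each $i\notin J\cup\{i_0\}$ with $h_i(X_i)\ge h_i(V_i)+\sigma$, independently with probability $\theta$. Put $V_i'=X_i$ at the selected labels and $V_i'=V_i$ elsewhere.

Under the reference law given $V$, the selections are independent with probabilities $\rho_i(V_i)$. By (12), their number lies outside $[K/8,K/4]$ with reference probability at most $2e^{-cK}$. By (4), the actual probability is at most $CM/K$. Otherwise the move gains at least $K\sigma/8$. It changes the mass by at most

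$$
\sqrt n\,\Big(K+\sum_{i\notin J}\psi\big((X_i-V_i)/\sqrt n\big)\Big).
$$

By Lemma 3.1(b) and Markov's inequality, this is at most $2K\sqrt n$, except with probability $CM/K$.

To bound the cost, retain each sample point with probability $1/2$, and call the resulting counts $X'$. Let $Z$ record $V$, the selected labels and their counts. Data processing and the chain rule give

$$
\mathbb E\log\frac{\mathbb P(X'\mid Z)}{\mathbb P^0(X'\mid Z)}\le\mathcal I(X\mid V).
$$

The law $\mathbb P^0(\,\cdot\mid Z)$ is a product. At an eligible label that was not selected, its density with respect to $\mathrm{Poi}(V_i/2)$ is at most $1/(1-\rho_i(V_i))$. At a selected label with count $m$, it is binomial, and

$$
\frac{\mathrm{Bin}(m,1/2)(x)}{P_{m/2}(x)}=\frac{P_{m/2}(m-x)}{P_m(m)}\le C
$$

by Stirling's formula. By (3), the expected number of selections is at most $CK$. Thus $X'$ has cost at most $C_K$ against $V'$ at rate $1/2$, even when $Z$ is given.

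In the other cases we halve the sample in the same way. Halving does not increase any cost.

### 7.3 Exact normalization

On the successful event, $\Delta=n-\sum_iV_i'$ satisfies $|\Delta|\le CK\sqrt n$.

In the large-atom case, add $\Delta$ to coordinate $i_0$. Its old value minimizes $h_{i_0}$, so the functional does not decrease. That value is at least $n/(2K^2)$, so the new value is positive and the move costs at most $C_K$.

In the diffuse case, use the unselected labels outside $J$ for which $\Delta\,h_i'(V_i)\ge0$. By (13), they carry $V$-mass at least $n/4-n/K\ge n/5$. Distribute $\Delta$ among them in proportion to $V_i$. Their new values are at least $V_i/4$, and the move costs at most $C_K$. At every unselected label outside $J$, bound $h_i$ below by its tangent at $V_i$. The normalization adds a nonnegative amount to this bound, so the gain of Section 7.2 is retained.

Call the resulting vector $V^*$. It has mass exactly $n$. Since $K/8\ge CM$, (11) gives

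$$
\sum_ig_i(V_i^*)=\sum_ih_i(V_i^*)+\beta>b.
$$

By Lemma 3.1(c), the coupling $(U^*,X',V^*)$ has cost at most $C_K$ at rate $1/2$. With probability at least $0.9$, both $U^*/n\in H_0$ and $V^*/n\in H_1$.

### 7.4 The sample bound

Suppose a test with a Poisson sample of mean $n/2$ has both errors at most $\varepsilon$. Apply it to $X'$. Whenever both vectors lie in their hypotheses, the answer is wrong for one of them. For one side, this event has probability at least $0.45$ under the coupling and at most $\varepsilon$ under the reference law. By (4), $\varepsilon\ge c_K$.

If $n/N^*$ were sufficiently large, majority voting over independent runs of an optimal test would give a smaller error, including the probability of too few observations. Hence $N^*\ge c_Kn$. Taking the supremum over $n$ with $F_n\le1$ completes the proof of Theorem 2.1. □

## 8 Computation and hardness

### 8.1 Evaluating the program

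We prove Theorem 2.2(a). Subtract constants so that all coordinate functions vanish at zero.

Suppose $N^*>Cn$. In Section 4.3, round the support vectors of the two priors to the grid of mesh $1/m$ in the simplex. Here $m$ is divisible by $2K^2$ and is a sufficiently large multiple of $k(n+\Lambda/\eta)$. For $H_1^\circ$, round each coordinate up or down. For $H_1^{i,t}$, round every coordinate down and put the remainder on a label other than $i$. These choices preserve the restrictions used for (W4).

Also restrict the overlap to samples of total size at most $N$. The overlap remains at least $1/10$, so the rest of Section 4.3 applies. It gives a witness of cost at most one, for thresholds relaxed by $\eta/2$, with masses on the grid and counts bounded by $O(n)$.

Shrink each interval to the convex hull of its supports. Decrease $\sigma$ to the least value allowed by (W2), which preserves (W3). The parameter $\beta$ can be taken to be an input slope. There are now polynomially many candidates for $\beta$, $\sigma$ and the choice in (W4).

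Fix a candidate. Each label chooses one of polynomially many admissible intervals and a coupling on a finite set. It contributes at most $d+7$ numbers: its cost and its terms in (W1), (W3) and (W4). All but the cost are linear in the coupling.

Put $\zeta=c\min\{1/n,\eta/\Lambda\}$ and divide the range of these numbers into cubes of side $\zeta/k$. For each label, interval and cube, weak convex optimization decides approximate attainability, with the cost coordinate treated as an upper bound. Dynamic programming over the labels then finds a family that violates each summed constraint by $O(\zeta)$ whenever an exact one exists. The running time is polynomial for fixed $d$.

If no family is found, report $N^*\le Cn$. If one is found, apply Sections 6–7 to it. Those sections have room for errors $O(\zeta)$ in the cost, in (W3), in (W4) and in the alternative mass. The repaired null has mass $1+O(\zeta)$ in probability units. Normalizing it has bounded cost and changes each functional by $O(\Lambda\zeta)$. The threshold in (9) also changes by $O(\Lambda\zeta)$. Hence $N^*_\eta\ge cn$, and we report this. □

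### 8.2 The boundary instance

We prove Theorem 2.2(b) by reduction from Partition. Given positive integers $w_i$ with even total $W$, put $q_i=w_i/W$. For rational $0<\rho\le1/(2W)$, define

$$
G(p)=\sum_iq_if(p_i/q_i),\qquad f(t)=(1-t)_++(1-t/\rho)_+.
$$

Then $\mathrm{TV}(p,q)\le G(p)\le2\,\mathrm{TV}(p,q)$. Test $G\le1/2$ against $G>1-1/(2W)$. We may assume $k\ge2$, so a vertex at a smallest reference mass is an alternative.

Suppose some set $S$ has $q(S)=1/2$. Then $p'=2q\mathbf 1_{S^c}$ is an alternative and $(1-\rho)p'+\rho q$ is a null. They are within total variation $\rho$, so $N^*\ge1/(3\rho)$.

Suppose there is no such set, and let $\mathrm{TV}(p,q)\le1/2+1/(4W)$. The set $S=\{i:p_i<\rho q_i\}$ satisfies $(1-\rho)q(S)\le\mathrm{TV}(p,q)$, so $q(S)<1/2+1/W$. It follows that $q(S)\le1/2-1/W$, and therefore

$$
G(p)\le\mathrm{TV}(p,q)+q(S)<1-\frac1{2W}.
$$

Every alternative thus has distance above $1/2+1/(4W)$ from $q$, while every null has distance at most $1/2$. The empirical distribution gives $N^*=O(kW^2)$.

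A value of $\rho$ with polynomially many bits separates the two cases by any prescribed constant factor. □

## A Details of estimates

### A.1 Proof of Lemma 4.4

The case $v=0$ is trivial. For $v>0$, let $H(w)=w\log(w/v)-w+v$, the relative entropy of $\mathrm{Poi}(w)$ from $\mathrm{Poi}(v)$. Put $\Gamma=z^2\log(e+z/\sqrt v)$, so that $\Gamma\ge1/16$.

The quantity $H((\sqrt v+z)^2)$ is comparable to $\Gamma$. For $w\le v$, $H(w)$ is comparable to $\operatorname{dist}(w,v)^2$. A downward deviation by $z$ is possible only when $z\le\sqrt v$, and then $\Gamma\le2z^2$. The Chernoff bound therefore gives

$$
\mathbb P\big(\operatorname{dist}(x',v)\ge z\big)\le2e^{-cL\Gamma}.
$$

Let $w'=(\sqrt v+13z)^2$ if $w\ge v$, and let $w'=(\sqrt v-13z)_+^2$ otherwise. Then $H(w')\le C\Gamma$. If $\hat v$ is drawn from $\mathrm{Poi}(w')$, the point $w$ lies between $v$ and $\hat v$ with probability at least $1/2$. By the last inequality in (4), the same event has probability at least $\frac14e^{-2H(w')}$ under $\mathrm{Poi}(v)$.

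For large $L$, the ratio of the two probabilities in the lemma is thus at most $8e^{-(cL-C)/16}$. □

### A.2 Proof of (7)

We use Fourier smoothing, as in Esseen's concentration inequality [Ess68]. Fix a nonnegative Schwartz function $\chi(x)=\int e^{it\cdot x}\hat\chi(t)\,dt$ such that $\hat\chi$ is nonnegative, supported in the unit ball and positive near zero. The self-convolution of a nonnegative even bump function gives such a $\hat\chi$.

Let $\phi$ be the characteristic function of $S$, and put $Q(t)=t^\top\Sigma t$. The summands are bounded and centered, so $\log\phi(t)=-Q(t)/2+O(|t|Q(t))$ for small $|t|$. For $|t|\le\varepsilon$, with $\varepsilon$ small,

$$
|\phi(t)|\le e^{-Q(t)/4},\qquad|\phi(t)-e^{-Q(t)/2}|\le C\varepsilon e^{-Q(t)/4}.
$$

The integrals of $e^{-Q/2}$ and $e^{-Q/4}$ against $\hat\chi(t/\varepsilon)$ are both comparable to $\det(\Sigma+\varepsilon^{-2}I)^{-1/2}$, with constants independent of $\varepsilon$. Fix $\varepsilon$ small enough in terms of $D$. Fourier inversion gives

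$$
\sup_x\mathbb E\chi\big(\varepsilon(S-x)\big)\le C\delta,\qquad\mathbb E\chi(\varepsilon S)\ge c\delta.
$$

The first inequality proves the upper bound in (7). Sum that upper bound over unit cubes, using the decay of $\chi$. The region outside a sufficiently large ball then contributes at most $c\delta/2$ to the second expectation. This proves the lower bound in (7). □
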